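# A Study on Learning Rigid Lambek Grammars from a Single Sentence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RLG algorithm infers a rigid Lambek grammar from sentences given with their proof-tree structures. We ask what it can infer from one example whose sentence is fixed in advance. Let all sentences end with a full stop. Call a sentence *universal* if every context-free language over its words that contains it is obtained by giving RLG one suitable normal structure of that sentence. We prove that a sentence is universal if and only if each of its words occurs at least twice, or one of them occurs at least three times. We also prove that any three or more sentences are jointly universal, with one structure each. Both results strengthen Safiullin's theorem on Lambek grammars with unique type assignment.

**Key-words:** formal learning theory, Lambek calculus, rigid grammars, unification, context-free languages

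## 1 Introduction

> *I have said it twice: / That alone should encourage the crew. [...] I have said it thrice: / What I tell you three times is true.*
>
> Lewis Carroll, *The Hunting of the Snark*

Buszkowski and Penn showed how to infer a classical categorial grammar from structured sentences by unification (see [BP90]), and Kanazawa proved that their method identifies rigid grammars in Gold's sense (see [Gol67, Kan98]). Bonato and Retoré extended it to rigid Lambek grammars (see [BR01, Bon06, BR14]). Their algorithm, RLG, reads proofs from which the types have been erased, a notion of structure due to Tiede (see [Tie99]). Some such information is needed, since these grammars cannot be learnt from strings (see [FL02]).

Bonato's report [Bon06] cautions that proof trees are a very rich input. Here we measure how rich. We fix the sentence that the learner hears, let its structure vary, and ask which languages can result. For classical categorial grammars there are only finitely many, because a sentence has finitely many structures. For Lambek grammars it turns out that every context-free language containing the sentence can result, exactly when its words satisfy a simple repetition condition.

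Section 2 recalls the basic notions, and Section 3 states our results next to earlier ones. Section 4 reduces the behaviour of RLG to a question about occurrences of atoms. Section 5 presents two constructions on types. Section 6 treats one sentence, and Section 7 treats three or more.

## 2 Basic Notions

### 2.1 Grammars and Structures

We use the associative, product-free Lambek calculus without empty antecedents, in natural deduction (see [Lam58, Bon06]). The *atoms* are the variables and the distinguished type $s$. Substitutions fix $s$. For $\Gamma=B_1,\dots,B_n$ we write
$$A/\Gamma=(\cdots(A/B_n)/\cdots)/B_1,\qquad \Gamma\backslash A=B_n\backslash(\cdots\backslash(B_1\backslash A)\cdots).$$
Thus $\Delta\vdash A/\Gamma$ if and only if $\Delta,\Gamma\vdash A$, and symmetrically. Every derivation reduces to a *normal* ($\beta$-$\eta$-normal) one with the same end sequent.

A grammar assigns finitely many types to each symbol. It is *rigid* if it assigns at most one. A *parse tree* is a derivation of $s$ from types assigned to a string of symbols, its *yield*. Erasing the types and keeping the symbols and rule names gives its *structure*. We write $\mathrm L(G)$ for the set of yields and $\mathrm{PL}(G)$ for the set of structures. In a rigid grammar a normal structure has at most one parse.

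### 2.2 RLG Algorithm

RLG normalizes its input, types each structure in the most general way, and unifies the types received by the same symbol. So we need only consider normal inputs.

**Proposition 2.1** (see [Bon06, Section 9.4]). *Let $D$ be a finite set of normal structures. If $RLG(D)$ exists, it is rigid and generates the members of $D$. If $G$ is rigid and $D\subseteq\mathrm{PL}(G)$, then $RLG(D)$ exists and $\tau[RLG(D)]\subseteq G$ for some substitution $\tau$.*

In that case $\tau$ maps parses to parses, and $\mathrm L(RLG(D))\subseteq\mathrm L(G)$.

From now on $\Sigma$ is a finite set of *words*, and $\bullet\notin\Sigma$ is a further symbol, the *full stop*.

**Example 2.2.** The structure $\backslash E(/I(/E(a,/E(a,[ID]))),\bullet)$ has yield $aa\bullet$. Its most general typing gives $x_1/x_2$ and $x_2/x_3$ to $a$, and $(x_1/x_3)\backslash s$ to $\bullet$. RLG returns $a\mapsto x/x$, $\bullet\mapsto(x/x)\backslash s$, whose language is $a^+\bullet$.

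### 2.3 Valuations

A *valuation* $v$ over a possibly infinite alphabet $\Theta$ assigns a subset of $\Theta^+$ to each atom. It extends to types by
$$v(A/B)=\{u\in\Theta^+ \mid u\,v(B)\subseteq v(A)\}$$
and its mirror image, and to sequences by concatenation. If $\Gamma\vdash A$, then $v(\Gamma)\subseteq v(A)$. The *canonical valuation*, whose letters are the types themselves, satisfies $v(A)=\{\Gamma\mid\Gamma\vdash A\}$ (see [Bus82]).

**Lemma 2.3.**

(i) *Add a letter $\omega$ to $\Theta$, let $J$ be the set of strings containing it, and put $v^+(p)=v(p)\cup J$ for all atoms $p$. Then $v^+(A)=v(A)\cup J$ for all types $A$. In particular no value of $v^+$ is empty.*

(ii) *If all subtypes of $A$ have non-empty values, enlarging the alphabet does not change the value of $A$.*

*Proof.* By induction on types. For (i), strings of $J$ belong to every quotient, and for $u\in\Theta^+$ we have $u(v(B)\cup J)\subseteq v(A)\cup J$ exactly when $u\,v(B)\subseteq v(A)$. For (ii), if $v(B)\ne\emptyset$ and $u\,v(B)\subseteq\Theta^+$, then $u$ contains no new letter. ∎

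**Definition 2.4.** Fix $L\subseteq\Sigma^+$. A *model* of $G$ is a valuation whose alphabet contains $\Sigma\cup\{\bullet\}$ and such that

- $a\in v(A)$ whenever $G:a\mapsto A$;
- every string of $v(s)$ over $\Sigma\cup\{\bullet\}$ lies in $L\bullet$.

If $G$ has a model, then $\mathrm L(G)\subseteq L\bullet$.

## 3 How Much Can Be Learnt from One Sentence?

### 3.1 Pentus's and Safiullin's Results

Pentus proved that Lambek grammars generate only context-free languages (see [Pen97]), so RLG can return nothing else. Safiullin proved that every context-free $L\subseteq\Sigma^+$ has a rigid grammar if the distinguished type may be a complex type $H$ (see [Saf07], and Kuznetsov's exposition and extension in [Kuz17, Kuz21]). Vishnikin and Okhotin obtained a classical counterpart, up to a homomorphic encoding (see [VO25]).

For RLG the distinguished type is atomic, and then no rigid grammar generates even the string $aa$: the sequent $A,A\vdash s$ contains $s$ an odd number of times. A full stop of type $H\backslash s$ removes this obstacle. Safiullin's theorem and the convergence of RLG therefore show that *some* finite sample leads to $L\bullet$. They give no control over the number of examples or the sentences used.

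### 3.2 Our Results

**Definition 3.1.** Let $w_1,\dots,w_k\in\Sigma^+$ together contain every word of $\Sigma$. This list is *universal* if, for every context-free $L\subseteq\Sigma^+$ containing all the $w_i$, there are normal structures $T_i$ with yields $w_i\bullet$ such that
$$\mathrm L(RLG(\{T_1,\dots,T_k\}))=L\bullet .$$

**Theorem 3.2.** *A sentence $w$ containing every word of $\Sigma$ is universal if and only if every word occurs in $w$ at least twice, or some word occurs in $w$ at least three times.*

**Theorem 3.3.** *Every list of $k\ge3$ sentences, not necessarily distinct, which together contain every word of $\Sigma$ is universal.*

For instance, $aabb$ and $aaabc$ are universal over their own words, while $aabbc$ is not. In both theorems the structures can be computed from the sentences and a context-free grammar for $L$.

These are results on teaching, in the spirit of [GK95]. They are also analogous to Hindley's theorem that every inhabited simple type is a principal type (see [Hin69]). Our proofs reprove Safiullin's theorem along the way, because we need control over the derivations involved.

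## 4 Relabellings

### 4.1 Links

**Definition 4.1.** A *relabelling* of a type, sequence or rigid grammar replaces each occurrence of an atom by an atom, different occurrences being treated independently. A relabelling of a derivation relabels all its nodes so that every rule application remains correct. We mark relabellings with a tilde.

The following is the usual notion of axiom link.

**Lemma 4.2.** *A derivation partitions the atom occurrences of its end sequent into pairs, its* links. *A relabelling of that sequent extends to the derivation if and only if linked occurrences receive the same atom.*

*Proof.* The rules impose equalities between atom occurrences in the nodes. Each occurrence takes part in one equality for the rule that uses its node as a premise, unless that node is the root. It takes part in another for the rule that concludes or discharges its node, unless that node is an undischarged leaf. In these two exceptional cases, join it to the corresponding occurrence in the end sequent. The resulting graph consists of cycles and of paths whose ends are the occurrences in the end sequent. The paths are the links. ∎

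In particular, each atom occurs an even number of times in a derivable sequent.

### 4.2 Relabellings and RLG

**Lemma 4.3.** *Let $G$ be a rigid grammar with a model. Let $\mathcal P_1,\dots,\mathcal P_k$ be parse trees of $G$ which together contain all its symbols. Call a relabelling $\tilde G$* compatible *if each $\mathcal P_i$ has a relabelling that is a parse tree of $\tilde G$.*

*Suppose that $L\bullet\subseteq\mathrm L(\tilde G)$ for every compatible $\tilde G$. Then the structures $T_i$ of the normal forms of the $\mathcal P_i$ satisfy $\mathrm L(RLG(\{T_1,\dots,T_k\}))=L\bullet$.*

*Proof.* By Proposition 2.1 the output $G^*$ exists and $\tau[G^*]=G$ for some $\tau$. So $\mathrm L(G^*)\subseteq L\bullet$.

For each variable $x$, obtain $\theta(x)$ from $\tau(x)$ by replacing all atom occurrences by distinct new variables, using disjoint sets for different $x$. Then $\tilde G=\theta[G^*]$ is a relabelling of $G$. Applying $\theta$ to the parse of $T_i$ in $G^*$ gives a parse in $\tilde G$ which relabels the normal form of $\mathcal P_i$.

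Relabellings lift backwards along reductions without changing the end sequent. To undo a $\beta$-step, assemble the introduced type from the relabelled argument and result types. To undo an $\eta$-step, use the two immediate subtypes of the relabelled type. Hence $\tilde G$ is compatible.

It remains to show that $\mathrm L(\tilde G)\subseteq\mathrm L(G^*)$. A type without repeated atoms can be given any value $X$: for $A/B$, inductively give $B$ the value $\{c\}$ and $A$ the value $Xc$, where $c$ is any letter, and argue symmetrically for $B\backslash A$. So, if $v$ is canonical, there is a valuation $v'$ with $v'(\theta(A))=v(A)$ for $A=s$ and for all types $A$ of $G^*$. If $\Gamma$ consists of such types and $\theta(\Gamma)\vdash s$, then $\Gamma\in v(\Gamma)\subseteq v(s)$, that is, $\Gamma\vdash s$. ∎

### 4.3 Pairings

The *profile* of a type is the following unreduced string of atoms and formal inverses:
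$$[p]=p,\qquad [A/B]=[A][B]^{-1},\qquad [B\backslash A]=[B]^{-1}[A].$$
The profile of a sequence is obtained by concatenation. Its letters correspond to the atom occurrences.

**Lemma 4.4** (Pentus, see [Pen94]). *If $[B]=[B']$ in the free group, then $B\vdash U$ and $B'\vdash U$ for some type $U$.*

*Proof.* We include an argument, since $U$ must be product-free. Write $B\sim B'$ if such a $U$ exists. If a type $R$ derives both $B$ and $B'$, then both derive $((R/B)\backslash R)/(B'\backslash R)$. So $\sim$ is transitive, and it is the equivalence generated by $\vdash$. By monotonicity it is a congruence. In the quotient, the Geach rule and type raising give
$$(a/c)/(b/c)=a/b,\qquad b/(a\backslash b)=a.$$

These identities define a group (compare [Fur55]). By the second, $b/x=a$ is always solvable. By the first, $1=a/a$ is then independent of $a$, and $a/1=a$. Put $a^{-1}=1/a$ and $ab=a/b^{-1}$. Then $(c/b)^{-1}=b/c$ and $(a/c)(c/b)=a/b$. Any three elements can be written $a/b$, $b/c$, $c/d$, so the group laws follow. We obtain $a/b=ab^{-1}$ and $a\backslash b=a^{-1}b$. The class of $B$ is therefore the value of $[B]$ in this group. ∎

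**Definition 4.5.** A *pairing* of $\Gamma$ and $\Delta$ is obtained by successively cancelling some adjacent inverse letters in $[\Gamma]$ and some in $[\Delta]$, so that the same string remains on both sides. Letters cancelled together are paired, and the two remainders are paired in order. Relabellings $\tilde\Gamma,\tilde\Delta$ *respect* the pairing if paired occurrences receive the same atom.

Two derivations are enough to enforce any pairing.

**Lemma 4.6.** *Let $\delta$ be a pairing of types $B$ and $B'$. There are a sequence $R$, built from their atoms, and derivations $f:R\vdash B$ and $f':R\vdash B'$ with the following property. Whenever $f$ and $f'$ have relabellings $\tilde R\vdash\tilde B$ and $\tilde R\vdash\tilde B'$ with the same $\tilde R$, the types $\tilde B,\tilde B'$ respect $\delta$.*

*Proof.* We may assume that each pair of $\delta$ carries a variable of its own, since substituting atoms for variables afterwards does not change the set of relabellings. Take $U$ from Lemma 4.4, replacing any extraneous atom by one of these variables. As in [Lam58], the sequence $R=B/U,\ U,\ U\backslash B'$ derives both $B$ and $B'$. Choose any derivations $f,f'$.

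Their links form a graph in which the occurrences in $R$ have degree two and those in $B,B'$ have degree one. A path starting in $B$ or $B'$ ends at another occurrence in $B$ or $B'$ of the same variable, which must be its partner under $\delta$. Relabellings as in the statement are constant along the path. ∎

## 5 Two Constructions on Types

### 5.1 Conjunction of Types

The idea of simulating a conjunction of types with the same free group value is Safiullin's. A chain of two-way choices is also used in [VO25]. What we need in addition is property (ii) below: the first and last uses of the conjunction determine all the others.

**Proposition 5.1.** *Let $A$ be a type and $\Gamma_0,\dots,\Gamma_m$ non-empty sequences, with $m\ge1$. For $1\le j\le m$ let $\delta_j$ be a pairing of $\Gamma_{j-1}$ and $\Gamma_j$. There are a type $C=A/E$, built from their atoms and two new variables $e,t$, and derivations $d_j:C\vdash A/\Gamma_j$ for $0\le j\le m$, such that the following hold.*

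(i) *For every valuation $v$ over $\Theta$ there is a valuation $v'$ over a larger alphabet such that $v'(B)\cap\Theta^+=v(B)$ for all types $B$ without $e,t$, and*
$$v'(C)=\bigcap_j v'(A/\Gamma_j).$$

(ii) *Suppose that $d_0$ and $d_m$ have relabellings with the same assumption $\tilde C=\tilde A/\tilde E$. Then there are $\tilde\Gamma_0,\dots,\tilde\Gamma_m$, respecting all the $\delta_j$, such that $\tilde C\vdash\tilde A/\tilde\Gamma_j$ for every $j$. Moreover, every relabelling of $d_j$ with assumption $\tilde C$ concludes $\tilde A/\tilde\Gamma_j$.*

*The mirror statement holds for the types $\Gamma_j\backslash A$.*

*Proof.* Put $B_j=(A/\Gamma_j)\backslash A$, so that $[B_j]=[\Gamma_j][A]^{-1}[A]$. Extend $\delta_j$ to $B_{j-1},B_j$ by cancelling $[A]^{-1}[A]$ in each. Lemma 4.6 gives $f_j:R_j\vdash B_{j-1}$ and $f'_j:R_j\vdash B_j$. Put
$$X_j=(B_j,e)\backslash t,\qquad U_j=(R_j,e)\backslash t.$$
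Assuming $R_j,e$, applying $f_j$ or $f'_j$, eliminating and discharging, we get derivations
$$g_j:X_{j-1}\vdash U_j,\qquad g'_j:X_j\vdash U_j.$$
Now define
$$K_0=X_0/U_1,\qquad K_j=(U_j\backslash X_j)/U_{j+1}\quad(0<j<m),\qquad K_m=U_m\backslash X_m,$$
$$\Pi=K_0,U_1,K_1,\dots,U_m,K_m,\qquad E=t/(e,\Pi).$$

For each $j$ there is a derivation $\pi_j:\Pi\vdash X_j$.

- Starting from the left end, each $K_i$ with $i<j$ consumes its neighbours, and $g_{i+1}$ turns the result $X_i$ into $U_{i+1}$.
- Starting from the right end, each $K_i$ with $i>j$ consumes its neighbours, and $g'_i$ turns the result into $U_i$.
- Finally $K_j$ consumes its neighbours.

To obtain $d_j$, assume $\Gamma_j$ and raise it to $B_j$. Assume $e,\Pi$, derive $t$ using $\pi_j$, and discharge $e,\Pi$ to get $E$. Then apply $C$ and discharge $\Gamma_j$.

*Proof of (i).* Pass to $v^+$ and add two further letters $\#$ and $c$. Let $V=\bigcup_jv^+(B_j)$, and let $v'$ agree with $v^+$ on atoms except that
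$$v'(e)=\{\#\},\qquad v'(t)=V\#c^+.$$
By Lemma 2.3, types without $e,t$ have the required values.

Each $v'(B_j)$ and each $v'(R_j)$ is a non-empty subset of $V$. Hence $v'(X_j)=v'(U_j)=c^+$, and every member of $\Pi$ has the value $c^+$. If $u\in v'(E)$, then $u\#c^{2m+1}\in v'(t)$, so $u\in V$. Since $v'(A/\Gamma_j)\,v'(B_j)\subseteq v'(A)$ for each $j$, the intersection in (i) is contained in $v'(A/E)$. The derivations $d_j$ give the opposite inclusion.

*Proof of (ii).* The sequence $\tilde\Pi$ inside $\tilde C$ displays one copy $\tilde X_j$ of each $X_j$, which defines $\tilde B_j$ and $\tilde\Gamma_j$. It displays three copies of $U_j$: one in $K_{j-1}$, one standing alone, and one in $K_j$.

The relabelled $\pi_m$ forces the first two copies to agree, and it contains a relabelling of $g_j$ from $\tilde X_{j-1}$ to the third. The relabelled $\pi_0$ forces the last two to agree, and it contains a relabelling of $g'_j$ from $\tilde X_j$ to the first. So all three are one type $\tilde U_j$, and these pieces can be reassembled into $\tilde\Pi\vdash\tilde X_j$ for every $j$.

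The relabelled $g_j,g'_j$ show that $e$ has the same replacement in all the $\tilde X_j$, and so has $t$. By $d_0$, these are also the replacements of the two displayed atoms of $t/(e,\Pi)$. Hence $\tilde B_j\vdash\tilde E$.

The same derivations contain relabellings of $f_j,f'_j$ with a common antecedent, read off $\tilde U_j$. By Lemma 4.6 the extended pairings are respected. Thus the $\tilde\Gamma_j$ respect the $\delta_j$, and the two copies of $A$ in each $\tilde B_j$ agree. It follows that $\tilde\Gamma_j\vdash\tilde B_j\vdash\tilde E$, and so $\tilde C\vdash\tilde A/\tilde\Gamma_j$.

Finally, any relabelling of $d_j$ with assumption $\tilde C$ discharges $\tilde\Pi$. Its $\pi_j$ therefore concludes $\tilde X_j$, its raising step concludes $\tilde B_j$, and the sequence raised is $\tilde\Gamma_j$. ∎

We say that $C$ *conjoins* the list $A/\Gamma_0,\dots,A/\Gamma_m$. By (i), if a grammar with a model assigns all these types to a symbol, it still has a model when they are replaced by $C$.

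### 5.2 Mountains

Next we replace all variables by types having one and the same profile. These types play the part of Safiullin's encodings of nonterminals. Faithful substitutions of another kind appear in [Mét99].

**Proposition 5.2.** *Given variables $p_1,\dots,p_r$, let $W=zy_1\cdots y_{r+1}$ consist of new variables. There are types $P_i=z/(z,Y_i)$, all with profile $WW^{-1}$, such that the substitution $\sigma:p_i\mapsto P_i$ has the following property. If a grammar $G$ over $s,p_1,\dots,p_r$ has a model, so has $\sigma[G]$.*

*Proof.* Put $\alpha_y(Y)=(y/Y)/y$ and $\beta_y(Y)=y/(y/Y)$. Obtain $Y_i$ from $y_{r+1}/y_{r+1}$ by applying, for $j=r,\dots,1$, the operation $\alpha_{y_j}$ if $j=i$ and $\beta_{y_j}$ otherwise. Then $P_i=\alpha_z(Y_i)$ has profile $WW^{-1}$.

Suppose that $F,\Delta\vdash y$ and that only $/$ occurs. A normal derivation shows that $F=y/(F_1,\dots,F_n)$ and that $\Delta$ splits into $n$ non-empty blocks deriving the $F_i$. Consequently:

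- $\alpha_y(Y)\nvdash\beta_y(Y')$, since in $\alpha_y(Y),\,y/Y'\vdash y$ one type would have to supply two arguments;
- $\beta_y(Y)\nvdash\alpha_y(Y')$, since this would require $y,Y',Y\vdash y$;
- $\beta_y(Y)\vdash\beta_y(Y')$ requires $y/Y',Y\vdash y$, and hence $Y\vdash Y'$.

So $Y_i\vdash Y_j$ only if $i=j$.

Let $v$ be a model of $G$. Add to the alphabet of $v^+$ a letter $\diamond$ and a disjoint copy of the set of types over the $y_j$. Let $v'$ be canonical on these types, and put $v'(s)=v^+(s)$. Let $v'(z)$ be the least set $Z$ containing $\diamond$ such that
$$v^+(p_j)\,Z\,v'(Y_j)\subseteq Z\qquad(1\le j\le r).$$
Then $v^+(p_i)\subseteq v'(P_i)$.

Conversely, let $u\in v'(P_i)$. Then $u\diamond Y_i\in Z$, where $Y_i$ is a single letter. Each string of $Z$ contains exactly one $\diamond$, and each use of the closure rule adds letters to its right. So the rule was used exactly once, say with index $j$. This gives $u\in v^+(p_j)$ and $Y_i\vdash Y_j$, whence $j=i$.

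Thus $v'(P_i)=v^+(p_i)$, and by Lemma 2.3 the valuation $v'$ is a model of $\sigma[G]$. ∎

**Definition 5.3.** A *range* is a sequence with profile $(WW^{-1})^n$, $n\ge1$. Its $2n$ factors $W^{\pm1}$ are its *slopes*. Slopes $2i-1$ and $2i$ form a *peak*, and slopes $2i$ and $2i+1$ form a *valley*. To *close* a peak or valley is to cancel its two slopes against each other.

A relabelling gives each slope a *label*, namely the tuple of atoms that replace $z,y_1,\dots,y_{r+1}$ in it. The relabelling is *$\lambda$-uniform* if all the labels are $\lambda$.

All $\lambda$-uniform relabellings are given by one substitution, so they preserve derivability. Our aim will be to force uniformity.

The *standard pairing* of ranges $\Gamma,\Delta$ closes all valleys of $\Gamma$ and all peaks of $\Delta$ except the first. This leaves $WW^{-1}$ on both sides. It pairs the two first slopes, and it pairs the last slope of $\Gamma$ with the second slope of $\Delta$.

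**Lemma 5.4.** *Let $\tilde\Gamma_0,\dots,\tilde\Gamma_m$ respect the standard pairings between consecutive ranges. Then all first slopes have a common label $\lambda$. Moreover, a common label $\mu$ is carried by the last slope of $\tilde\Gamma_0$, the second slope of $\tilde\Gamma_m$, and all slopes but the first of $\tilde\Gamma_1,\dots,\tilde\Gamma_{m-1}$.*

*Proof.* In an inner range, one pairing closes all valleys and the other closes all peaks but the first. So its slopes from the second to the last have equal labels. The paired remainders pass both labels along the list. ∎

### 5.3 A Rigid Grammar for $L\bullet$

Take a grammar for $L$ in Greibach normal form, with start symbol $S$, and regard its nonterminals as variables. Let $G_0$ assign $N/(N_1,\dots,N_q)$ to $b$ for each rule $N\to bN_1\cdots N_q$, and $S\backslash s$ to $\bullet$. It generates every string of $L\bullet$. It also has a model, in which each nonterminal denotes its own language and $s$ denotes $L\bullet$.

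Let $G_1=\sigma[G_0]$ be given by Proposition 5.2, and put $H=\sigma(S)$. Each type of a word in $G_1$ is a range of the form $z/\Gamma$. Since $[z/\Gamma]=z[\Gamma]^{-1}$, a pairing of $z/\Gamma$ and $z/\Gamma'$ that pairs their first letters induces a pairing of $\Gamma$ and $\Gamma'$. Standard pairings are of this kind.

We can therefore conjoin the types of each word, listing a type twice if it is the only one. This gives a rigid grammar with a model,
$$G_2:\qquad b\mapsto V_b=z/E_b,\qquad \bullet\mapsto H\backslash s,$$
where $s$ does not occur in $H$ or in any $V_b$. Writing $V(u)$ for the sequence of the types of the words of $u$, we have $V(u)\vdash H$ for all $u\in L$. This is Safiullin's theorem.

## 6 Learning from One Sentence

In this section $w=a_1\cdots a_n$ contains every word of $\Sigma$. The following three propositions prove Theorem 3.2.

### 6.1 Every Word Twice

**Proposition 6.1.** *If every word occurs at least twice, $w$ is universal.*

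*Proof.* Let $w\in L$ and $a=a_1$. Before forming $G_0$, add for each word $b$ a new nonterminal $N_b$ with the single rule $N_b\to b$. Add also the rule $S\to aN_{a_2}\cdots N_{a_n}$. The language is unchanged. Now $G_1$ assigns $Q_b=\sigma(N_b)$ to each $b$, and it assigns to $a$ the type
$$X=H/(Q_{a_2},\dots,Q_{a_n}).$$
The peaks of $X$ correspond to $H,Q_{a_n},\dots,Q_{a_2}$, in this order. For each $b\in\Sigma$, mark one peak corresponding to $Q_b$. This is possible, and each $b\ne a$ also has an unmarked peak.

**Step 1: the grammar.** For $b\ne a$, let $C_b$ conjoin, with standard pairings, the list
$$Q_b,\quad\text{all types of $b$ in }G_1,\quad Q_b.$$
Let $C_a$ conjoin the list
$$X,\quad\text{all types of $a$ in }G_1,\quad Q_a.$$
Here too the pairings are standard, except that the first one closes the marked peaks of $X$ and is standard on what remains. The rigid grammar $G$ with $b\mapsto C_b$ and $\bullet\mapsto H\backslash s$ has a model.

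**Step 2: the parse.** At the first occurrence of each word use the first derivation of its conjunction. At all later occurrences use the last. This gives $X,Q_{a_2},\dots,Q_{a_n}$. Eliminations yield $H$, and the full stop yields $s$.

**Step 3: compatible relabellings.** Let $\tilde G$ be compatible. Proposition 5.1(ii) applies to every $\tilde C_b$. The relabelled types in its list share their first atom, so they respect the pairings of Step 1 in full. Lemma 5.4 gives labels $\lambda_b,\mu_b$. For $b=a$ we apply it with the marked peaks deleted.

Every occurrence of $b$ at a position $i\ge2$ produces a copy of $Q_b$ with labels $\lambda_b,\mu_b$. The eliminations force the corresponding peak of $\tilde X$ to carry these two labels. The marked peak is closed, so $\lambda_b=\mu_b$. Hence every peak corresponding to $Q_b$ has label $\lambda_b$ on both slopes.

Now delete the marked peaks from $\tilde X$. All valleys of the remaining range are closed, and its last slope has label $\mu_a=\lambda_a$. Proceeding from right to left, all its slopes down to the second have label $\lambda_a$. So has the first, by the definition of $\lambda_a$. Since every $b\ne a$ has an unmarked peak, $\lambda_b=\mu_b=\lambda_a$ for all $b$.

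Thus $\tilde C_b$ derives the $\lambda_a$-uniform relabelling of every type of $b$ in $G_1$. The full stop has type $\tilde H\backslash s$, where $\tilde H$ is $\lambda_a$-uniform. Therefore $\mathrm L(\tilde G)\supseteq\mathrm L(G_1)\supseteq L\bullet$, and Lemma 4.3 concludes the proof. ∎

### 6.2 One Word Three Times

Here one occurrence of the repeated word takes the types of all the other occurrences as arguments. Two further occurrences force those arguments to be uniform.

**Proposition 6.2.** *If some word $a$ occurs at least three times, $w$ is universal.*

*Proof.* Let $w\in L$, and write $w=w'aw''$, displaying the first occurrence of $a$. We start from $G_2$ and a model $v$ over $\Theta$.

**Step 1: arguments on both sides.** Let $0,1$ denote two distinct letters of $\Theta$. Take new variables $\ell_0,\ell_1,x$ and put
$$v(\ell_0)=\{0\},\quad v(\ell_1)=\{1\},\quad v(x)=0\,v(z)\,0\ \cup\ 11\,v(H)\,1\ \cup\ 0\Theta^*1\ \cup\ 1\Theta^*0.$$
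The type $(\ell_0\backslash x)/\ell_0$ has the value $v(z)$. Substitute it for $z$ throughout $G_2$, keeping the names $V_b,E_b,H$. Their values are unchanged. Put
$$M=((\ell_1\backslash x)/\ell_1)/H,\qquad H'=((\ell_1,M)\backslash x)/\ell_1.$$
Then $H\vdash H'$ and $1\in v(M)$. If $u\in v(H')$, then $11u1\in v(x)$, so $u\in v(H)$. Hence $v(H')=v(H)$. Define the sequences
$$\Lambda_0=\ell_0,\qquad \Gamma_0=(E_a,\ell_0),\qquad \Lambda_1=(\ell_1,M,V(w')),\qquad \Gamma_1=(V(w''),\ell_1).$$
The letter $a$ belongs to the value of all four types $(\Lambda_i\backslash x)/\Gamma_j$:

- for $i=j=0$ the type is $V_a$;
- for $i=j=1$ it is derivable from $V_a$, because $V(w)\vdash H$;
- for $i\ne j$ we have $v(\Lambda_i)\,a\,v(\Gamma_j)\subseteq i\,\Theta^*j\subseteq v(x)$.

So the grammar assigning these four types to $a$, the type $V_b$ to each $b\ne a$, and $H'\backslash s$ to $\bullet$ has a model. Apply Proposition 5.2 to all its variables, again keeping the names. Then $x$, $H'$ and all the $V_b,\Lambda_i,\Gamma_j$ become ranges.

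**Step 2: the grammar.** Put $\Lambda_2=\Lambda_0$ and $\Gamma_2=\Gamma_0$. With standard pairings, let $C'$ conjoin the types $\Lambda_j\backslash x$, and let $C$ conjoin the types $C'/\Gamma_j$, for $j=0,1,2$. Composing the derivations with the same index, we obtain
$$c_j:C\vdash(\Lambda_j\backslash x)/\Gamma_j.$$
Both $c_0$ and $c_2$ conclude $V_a$.

Let $G$ be the rigid grammar in which $C$ replaces the four types of $a$. It has a model. Indeed, a first application of Proposition 5.1(i) puts $a$ in the value of each $C'/\Gamma_j$, and a second puts it in the value of $C$.

**Step 3: the parse.** Use $c_1$ at the first occurrence of $a$, use $c_2$ at the second, and use $c_0$ at all later ones. Assume $\ell_1,M$ to the left of $w$ and $\ell_1$ to its right. The first occurrence of $a$ consumes everything and gives $x$. Discharge the assumptions to get $H'$, and apply the full stop.

**Step 4: compatible relabellings.** Let $\tilde G$ be compatible. Proposition 5.1(ii) applies to $\tilde C$, and then to its subtype $\tilde C'$. So every use of $c_j$ concludes $(\tilde\Lambda_j\backslash\tilde x)/\tilde\Gamma_j$, and both lists respect the standard pairings.

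By Lemma 5.4, all slopes of $\tilde\Gamma_1$ but the first have one label $\mu$. The third occurrence of $a$ supplies a member of $\tilde\Gamma_1$ other than its first member. That member is $(\tilde\Lambda_0\backslash\tilde x)/\tilde\Gamma_0$, so $\tilde\Lambda_0$, $\tilde x$ and $\tilde\Gamma_0$ are $\mu$-uniform. By Lemma 5.4 again, so are $\tilde\Lambda_1$ and $\tilde\Gamma_1$.

The type of each $b\ne a$ is a member of one of these two sequences, and the argument $\tilde H'$ of the full stop is built from their members and $\tilde x$. All these types are therefore $\mu$-uniform, and $\tilde C$ derives the $\mu$-uniform relabelling of $V_a$. Since $V(u)\vdash H'$ for every $u\in L$, we get $L\bullet\subseteq\mathrm L(\tilde G)$. Lemma 4.3 applies. ∎

### 6.3 The Remaining Sentences

**Proposition 6.3.** *Suppose that no word occurs more than twice in $w$, and that $b$ occurs once. Then no grammar inferred from a single structure with yield $w\bullet$ generates $bb\bullet$. Hence $L=\{w,bb\}$ shows that $w$ is not universal.*

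*Proof.* Let $G=RLG(\{T\})$, with $T$ normal. Form a multigraph whose vertices are the root $s$ and the atom occurrences in the lexicon of $G$. Give it an edge for each link of the parse of $T$. Label the component of the root by $s$, and each other component by a variable of its own. By Lemma 4.2 the resulting rigid grammar $G'$ generates $T$, so $\mathrm L(G)\subseteq\mathrm L(G')$.

The degree of a vertex in the type of a symbol is the number of occurrences of that symbol in $w\bullet$. So each component is a path or a cycle, and it has at most two vertices of degree one. Let $B$ and $F$ be the types of $b$ and $\bullet$ in $G'$. Their vertices and the root all have degree one. Hence no atom occurs more than twice in the sequence $B,F,s$.

Suppose that $B,B,F\vdash s$. An atom shared by $B$ with $F$ or $s$ would occur exactly three times in this sequent, contrary to Lemma 4.2. So there is no shared atom. Give the atoms of $B$ the value $0^+$ and all other atoms the value $1^+$. Then $v(B)=0^+$ and $v(F)=v(s)=1^+$, which contradicts $v(B,B,F)\subseteq v(s)$. ∎

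### 6.4 An Undecidable Problem

All our constructions are effective. The type $U$ of Lemma 4.4 can be found by search, and valuations are used only to prove correctness.

**Corollary 6.4.** *Given a normal structure $T$ with yield $aabb\bullet$ on which RLG succeeds, it is undecidable whether the output generates $\{a,b\}^+\bullet$.*

*Proof.* It is undecidable whether a context-free $L\subseteq\{a,b\}^+$ equals $\{a,b\}^+$. If $aabb\notin L$, the answer is no. Otherwise compute $T$ by Proposition 6.1. ∎

## 7 Learning from Three or More Sentences

A language need not have a sentence containing all its words. With three sentences, the full stop can serve as the repeated symbol.

*Proof of Theorem 3.3.* Let $w_1,\dots,w_k\in L$, and start from $G_2$ and a model $v$.

**Step 1: padding.** Take a new variable $q$ with $v(q)=c\,v(H)$, where $c$ is any letter. To *pad* $\Gamma$ is to replace it by $(q/\Gamma)\backslash q$. This type is derivable from $\Gamma$ by raising, and its profile is $[\Gamma]q^{-1}q$. If $v(\Gamma)\subseteq v(H)$, then $c\in v(q/\Gamma)$, so the value of the padded type is also contained in $v(H)$.

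Put $\Gamma_0=V(w_1)$ and $\Gamma_k=V(w_2)$. Obtain $\Gamma_1,\dots,\Gamma_{k-1}$ by repeatedly padding $V(w_3),\dots,V(w_k),H$ respectively, so that their profiles have equal length. This is possible because $V(w_i)\vdash H$, which by Lemma 4.2 gives all the lengths the same parity. Make the number of paddings in $\Gamma_1$ at least the lengths of $[\Gamma_0]$ and $[\Gamma_k]$.

The grammar with $b\mapsto V_b$ and $\bullet\mapsto\Gamma_0\backslash s,\dots,\Gamma_k\backslash s$ has the model $v$. Apply Proposition 5.2 to it, keeping the names. Each padding of $\Gamma_1$ becomes a *block* of two peaks.

**Step 2: the grammar and the parses.** Conjoin the types of the full stop with the following pairings.

- For $\delta_1$, keep in $\Gamma_1$ the first peak of as many blocks as $\Gamma_0$ has peaks, and close all other peaks of $\Gamma_1$.
- For $\delta_2,\dots,\delta_{k-1}$, cancel nothing.
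- For $\delta_k$, keep in $\Gamma_{k-1}$ as many valleys as $\Gamma_k$ has, at positions that are middles of blocks in $\Gamma_1$. Close all other valleys of $\Gamma_{k-1}$.

The resulting rigid grammar has a model. Parse $w_1\bullet$ with $d_0$ and $w_2\bullet$ with $d_k$. For $i\ge3$, parse $w_i\bullet$ by raising $V(w_i)$ to $\Gamma_{i-2}$ and using $d_{i-2}$.

**Step 3: compatible relabellings.** Let $\tilde G$ be compatible. Proposition 5.1(ii) applies, and $\tilde\Gamma_1,\dots,\tilde\Gamma_{k-1}$ have the same sequence of labels. The raising steps in the third parse force the labels of each block to have the form $\lambda,\mu,\mu,\lambda$.

Each peak of $\tilde\Gamma_1$ has two equal labels, since it is either closed by $\delta_1$ or is the first peak of a block whose second peak is closed. Each valley has two equal labels, since its position is either closed by $\delta_k$ or is the middle of a block. So $\tilde\Gamma_1$ is uniform. By the pairings, all the $\tilde\Gamma_j$ are uniform with the same label.

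The parses identify the type of each word with a subtype of a member of some $\tilde\Gamma_j$, so these types are uniform too. The type of the full stop derives $\tilde\Gamma_{k-1}\backslash s$. Since $V(u)\vdash H\vdash\Gamma_{k-1}$ for all $u\in L$, we have $L\bullet\subseteq\mathrm L(\tilde G)$. Lemma 4.3 applies. ∎

**Corollary 7.1.** *Let $|\Sigma|\ge3$. For every context-free $L\subseteq\Sigma^+$, RLG infers a grammar for $L\bullet$ from some sample of at most $|\Sigma|$ structures. No smaller bound holds for all $L$.*

*Proof.* For $L=\emptyset$ take the empty sample. Otherwise discard the words that do not occur in $L$, and choose for each remaining word a sentence containing it. Repeat sentences if there are fewer than three, and apply Theorem 3.3. The language $L=\Sigma$ needs one example for each word. ∎

## 8 Conclusion and Further Research

We have determined exactly which sentences can lead RLG, by themselves, to any context-free language containing them. The criterion depends only on how often the words occur, and it holds for every sentence of length at least $2|\Sigma|$ that uses all the words.

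The hypothesis of a single proof tree can thus be any context-free language consistent with its yield, even when the tree is normal and the yield is $aabb\bullet$. Counting examples, or the words in them, is therefore no measure of the information that such a learner receives. The size of the trees has to be counted as well.

Three questions remain. We have not classified the universal lists of exactly two sentences. We have not estimated how small the trees can be made in terms of a context-free grammar for $L$. Finally, without a full stop not every context-free language is rigid, and one may ask which sentences suffice for those that are.
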